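# Sharp Growth of the Intrinsic QR Vector Transport on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the length of the intrinsic vector transport on the Stiefel manifold $St(n,p)$, that is, of the tangent vector that undoes one step of the QR retraction. For steps of spectral norm at most $\tau$ and $n\ge p\ge 3k$, we prove that its $k$th singular value has worst-case order $\tau(1+\tau)(p/k)^{(2/\pi)\arctan\tau}$, with absolute constants in both the upper and the lower bound. We also determine, for fixed $\tau$ and $n\ge p\ge3$, the worst-case factor by which the transport expands the Frobenius norm. It is bounded for $\tau<1$, of order $\sqrt{\log p}$ for $\tau=1$, and of order $p^{(2/\pi)\arctan\tau-1/2}$ for $\tau>1$. Thus the Ring–Wirth nonexpansive condition holds up to a factor independent of the dimensions exactly when $\tau<1$.

**Keywords:** Stiefel manifold; QR retraction; inverse retraction; vector transport; triangular truncation; Toeplitz matrix

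**MSC:** 65K05; 15A45; 47B10

## 1. Introduction

Consider one step of a feasible optimization method on the Stiefel manifold $St(n,p)=\{X\in\mathbb R^{n\times p}\mid X^TX=I\}$,

$$Y=Q_f(X+\eta),\qquad \eta\in T_XSt(n,p),\tag{1}$$

where $Q_f$ is the Q factor of the QR decomposition. The step is undone by the vector $\xi$ for which

$$X=Q_f(Y+\xi),\qquad \xi\in T_YSt(n,p).\tag{2}$$

Mei [1] showed that $\xi$ exists uniquely for every $\eta$, called it the intrinsic vector transport, and built a nonmonotone conjugate gradient (CG) method on it. We ask how much longer than $\eta$ this vector can be.

The question matters because the classical convergence analysis of Riemannian CG methods uses the condition of Ring and Wirth [2] that transport does not increase length. Sato and Iwai [3] enforced this condition by rescaling. Zhu and Sato [4] introduced CG methods with inverse retractions and also rescaled, as does the convergent variant in [1]. Rescaling makes an estimate of $\xi$ unnecessary, and leaves open how large a correction is being made.

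Kaneko, Fiori and Tanaka [5] gave an algorithm for inverting the QR retraction, and Tiep and Son [6] treated an indefinite analogue. The forward map (1) satisfies global estimates that do not depend on the dimensions [7]. Jensen and Zimmermann [8] studied the conditioning of the Cayley and polar-light retractions and their inverses. We know of no earlier estimate that identifies the growth of $\xi$ in (2).

Let $\|\eta\|_2\le\tau$ and put

$$\theta=\arctan\tau,\qquad \gamma=\frac{2\theta}{\pi},\qquad \mu=\tau(1+\tau).\tag{3}$$

The angle between $Xv$ and $(X+\eta)v$ is at most $\theta$ for every $v\neq0$, so $\gamma$ bounds the turning angle of the step, measured in right angles. Our contributions are the following.

(i) We prove $\sigma_k(\xi)\le C\mu(p/k)^\gamma$ with an absolute constant $C$. For all $\tau>0$ and $n\ge p\ge3k$, this is attained up to an absolute constant (Theorems 1 and 3).

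(ii) For fixed $\tau$, we find the order of the largest ratio $\|\xi\|_F/\|\eta\|_F$. It stays bounded as $p\to\infty$ if and only if $\theta<45^\circ$ (Theorem 4).

(iii) For $\tau>1$ and $\|\eta\|_F\ge1$, we prove the dimension-free estimate $\|\xi\|_F\le C_\tau\|\eta\|_F^{(4/\pi)\arctan\tau}$, whose exponent cannot be lowered (Theorems 2 and 4).

The proofs draw on classical ideas. To second order in $\eta$, the transport is governed by triangular truncation, whose spectral norm grows like $\log p$ [9]. Feischl [10] used iterated truncation to bound LU factors by a power of the dimension with a non-sharp exponent. The exponent $2\theta/\pi$ is familiar from Zygmund's theorem on conjugate functions [11] and Szegő's Markov inequality for domains with corners [12]. Our combination of resolvent bounds and determinants follows the method of Matsaev [13]. Power weights on the circle, which underlie our examples, were used for the Kreiss matrix theorem in [14].

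Section 2 fixes notation. Section 3 reduces the transport to a triangular matrix equation. Section 4 proves the upper bounds, Section 5 constructs the worst-case steps, and Section 6 concludes.

## 2. Notation and Preliminaries

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and $\|M\|_2$, $\|M\|_F$, $\|M\|_{S_q}$ for its spectral, Frobenius and Schatten norms. Put $\operatorname{sym}M=(M+M^T)/2$. For symmetric $\Psi$, let $W(\Psi)$ be the skew-symmetric matrix that agrees with $\Psi$ above the diagonal. Then $\Psi+W(\Psi)$ is the only upper triangular matrix with symmetric part $\Psi$. Positive constants $c,C$ are absolute, while $c_\tau,C_\tau$ depend only on $\tau$. They may change from line to line.

**Definition 1.** *A step is a pair $(X,\eta)$ with $X\in St(n,p)$ and $X^T\eta$ skew-symmetric. It is a $\tau$-step if $\|\eta\|_2\le\tau$. Its transport is the vector $\xi$ defined by (1) and (2), where R factors have positive diagonal.*

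We use two known results.

**Lemma 1** (Matsaev; see [13], Chapter III). *For $1<q<\infty$ there is a constant $m_q$ such that every real upper triangular matrix $E$, of any size, satisfies $\|E\|_{S_q}\le m_q\|\operatorname{sym}E\|_{S_q}$.*

**Lemma 2** (Parrott [15]). *If three blocks of a real $2\times2$ block matrix are given, the lower right block can be chosen so that the spectral norm equals the larger of the norms of the first block row and the first block column.*

We also need some standard facts [16,17].

- The compound matrix $\wedge^kM$ is multiplicative in $M$, and $\|\wedge^kM\|_2=\sigma_1(M)\cdots\sigma_k(M)$.
- The entries of $\det M\cdot\wedge^k(M^{-1})$ are signed minors of $M$ of order $p-k$ (Jacobi).
- The eigenvalues of $M$ satisfy $\sum|\lambda_i|^q\le\|M\|_{S_q}^q$ for $q\ge1$ (Weyl).
- If $M(u)$ is holomorphic, then $\log\|M(u)\|_2$ is subharmonic.
- A matrix polynomial $\Pi$ of degree at most $p$ satisfies $\|\Pi(x)\|_2\le(2|x|+1)^p\max_{[-1,1]}\|\Pi\|_2$ for all $x\in\mathbb C$ (Bernstein).

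## 3. A Triangular Equation for the Intrinsic Vector Transport

Fix a $\tau$-step and write

$$X+\eta=YR,\qquad \Omega=X^T\eta,\qquad A=I+\Omega,\qquad H=\eta^T\eta .$$

Then $R^TR=I+H$ and $X^TY=AR^{-1}$. Since $A$ is normal,

$$\|R^{-1}\|_2\le1,\qquad \|A^TR^{-1}\|_2=\|AR^{-1}\|_2\le1.\tag{4}$$

The next lemma contains the existence theorem of [1], in a form suited to estimates.

**Lemma 3.** *The equation*

$$\operatorname{sym}(A^TE)=H\tag{5}$$

*has exactly one upper triangular solution $E$, and the diagonal entries of $E$ lie in $[0,\tau^2]$. The transport exists, is unique, and equals*

$$\xi=(XE-\eta)R^{-1}.\tag{6}$$

**Proof.** Let $E$ be an upper triangular solution of (5) for any symmetric right-hand side $H$. A diagonal entry $\lambda$ of $E$ has a real unit eigenvector $v$, and $v^THv=\lambda v^TA^Tv=\lambda$. This gives the stated range.

If $H=0$, the diagonal of $E$ therefore vanishes. Suppose $v=Ee_j$ is its first nonzero column. Then $Ev=0$, and so

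$$0=v^T(A^TE+E^TA)e_j=\|v\|^2,$$

a contradiction. Hence $E\mapsto\operatorname{sym}(A^TE)$ is injective on upper triangular matrices. By counting dimensions, it maps them onto the symmetric matrices.

Condition (2) says that $\xi=XS-Y$ is tangent at $Y$ for an upper triangular $S$ with positive diagonal. Tangency means $\operatorname{sym}(R^{-T}A^TS)=I$, that is, $\operatorname{sym}(A^TSR)=I+H$. Its only upper triangular solution is $S=(I+E)R^{-1}$, which has positive diagonal. This gives (6). □

**Lemma 4.** *If $\tau<1$, then*

$$\|E\|_F\le\frac{\sqrt2\,\|H\|_F}{1-\tau},\qquad \|\xi\|_F\le\Big(1+\frac{\sqrt2\,\tau}{1-\tau}\Big)\|\eta\|_F .$$

**Proof.** Write $E=P+W(P)$ with $P$ symmetric, so that $\|W(P)\|_F\le\|P\|_F$. Since $\operatorname{tr}(P\Omega P)=\operatorname{tr}(PW(P))=0$, Equation (5) gives

$$\operatorname{tr}(PH)=\|P\|_F^2-\operatorname{tr}(P\Omega W(P))\ge(1-\tau)\|P\|_F^2 .$$

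The first bound follows because $\|E\|_F\le\sqrt2\|P\|_F$. The second follows from (4), (6) and $\|H\|_F\le\tau\|\eta\|_F$. □

## 4. Upper Bounds

We estimate $ER^{-1}$ as the value at $w=0$ of

$$F(w)=E(I-wE)^{-1}R^{-1}.$$

By Lemma 3, $F$ is holomorphic for $|w|<\tau^{-2}$, and in particular on the closed disc $|w|\le1/(4\mu)$.

**Lemma 5.** *Let $\Delta(z)=|\operatorname{Re}z|-\tau|\operatorname{Im}z|-\tau^2$. If $\Delta(z)>0$, then $\|F(1/z)\|_2\le2|z|^2/\Delta(z)$.*

**Proof.** For a complex unit vector $v$, we have $v^*A^Tv=1+i\omega$ with $\omega\in[-\tau,\tau]$. By (5),

$$|\operatorname{Re}\,v^*A^T(zI-E)v|=|\operatorname{Re}z-\omega\operatorname{Im}z-v^*Hv|\ge\Delta(z).$$

Hence $\|(A^T(zI-E))^{-1}\|_2\le1/\Delta(z)$. Now apply (4) and $\Delta(z)\le|z|$ to

$$F(1/z)=z^2\big(A^T(zI-E)\big)^{-1}A^TR^{-1}-zR^{-1}.\qquad\square$$

The following lemma is the main step. It turns a bound that is exponential in a parameter $d$ into one that is a power of $d$.

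**Lemma 6.** *Let $1\le k\le p$ and $d\ge k$. If $\|\wedge^kF(w)\|_2\le\mu^ke^d$ for all $|w|\le1/(4\mu)$, then*

$$\sigma_k(ER^{-1})\le C\mu(d/k)^\gamma .$$

**Proof.** Put $\epsilon=k/(2d)$ and $\rho=5\mu\epsilon^{-\gamma}$, and define

$$s(u)=\frac{1+u^2}{1-u^2},\qquad D=\{u:|u|<1,\ |s(u)|>\epsilon\},\qquad z(u)=\frac{\rho(1+u^2)^\gamma}{u}+\tau u,$$

with the principal branch. Note that $0\in D$. On $\overline D$ we have $|1+u^2|=2|s|/|1+s|\ge\epsilon$. Thus $r=\rho|1+u^2|^\gamma$ satisfies $5\mu\le r\le2\rho$, and $|z(u)|\ge4\mu$. Therefore $w(u)=1/z(u)$ is holomorphic near $\overline D$, with $w(0)=0$ and $|w|\le1/(4\mu)$ on $\overline D$.

We claim that

$$\Delta(z(u))\ge\tfrac18\,r\,|1+u^2|\qquad(u\in\overline D,\ |u|=1).\tag{7}$$

Since $z(\bar u)=\overline{z(u)}$ and $z(-u)=-z(u)$, we may take $u=e^{i\phi}$ with $0\le\phi<\pi/2$. Then $|1+u^2|=2\cos\phi$ and $z=z_1+\tau u$, where $z_1=re^{-i(1-\gamma)\phi}$. Let $\ell_\pm(z)=\operatorname{Re}z\pm\tau\operatorname{Im}z$.

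The function $\ell_+(z_1)/r=\cos((1-\gamma)\phi+\theta)/\cos\theta$ is concave on $[0,\pi/2]$, with end values $1$ and $0$. So

$$\ell_-(z_1)\ge\ell_+(z_1)\ge r(1-2\phi/\pi)\ge\tfrac12r\cos\phi .$$

Also $\ell_+(\tau u)\ge\tau^2\sin\phi\ge\tau^2(1-\cos\phi)$. As $r\ge5\tau^2$, we get

$$\ell_+(z)-\tau^2\ge(\tfrac12r-\tau^2)\cos\phi\ge\tfrac14r\cos\phi .$$

Next, $\ell_-(z_1)\ge r\min\{1,\tau\}\ge5\tau^2$ and $\ell_-(\tau u)\ge-\tau^2$. Hence

$$\ell_-(z)-\tau^2\ge\tfrac12\ell_-(z_1)\ge\tfrac14r\cos\phi .$$

These two inequalities prove (7).

At the points in (7) we have $|z|\le6r/5$, so Lemma 5 gives $\|F(w(u))\|_2\le48\rho/|1+u^2|$. The subharmonic function

$$U(u)=\log\|\wedge^kF(w(u))\|_2+k\log\frac{|1+u^2|}{48\rho}$$

is therefore at most $0$ on $\partial D\cap\{|u|=1\}$. By hypothesis, it is at most $d$ on the rest of $\partial D$, where $|s|=\epsilon$ and $\operatorname{Re}s>0$.

The function $\frac2\pi[\arg(s+i\epsilon)-\arg(s-i\epsilon)]$ is nonnegative and harmonic for $\operatorname{Re}s>0$, and equals $1$ where $|s|=\epsilon$. Since $s(0)=1$, the maximum principle yields

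$$U(0)\le\frac{4d}{\pi}\arctan\epsilon\le k.$$

Thus $\sigma_k(ER^{-1})^k\le\|\wedge^kF(0)\|_2\le(48e\rho)^k$, and $\rho\le10\mu(d/k)^\gamma$. □

**Theorem 1.** *The transport of every $\tau$-step on $St(n,p)$ satisfies*

$$\sigma_k(\xi)\le C\,\tau(1+\tau)\,(p/k)^{(2/\pi)\arctan\tau},\qquad1\le k\le p .$$

**Proof.** By Jacobi's formula, $\Pi(w)=\det(I-wE)\wedge^kF(w)$ is a matrix polynomial of degree at most $p$. For real $w\in[1/(4\mu),1/(2\mu)]$, Lemma 5 gives $\|F(w)\|_2\le16\mu$, and Lemma 3 gives $|\det(I-wE)|\le1$.

Apply Bernstein's inequality in the variable $x=8\mu w-3$. For $|w|\le1/(4\mu)$ it gives $\|\Pi(w)\|_2\le11^p(16\mu)^k$. On this disc $|\det(I-wE)|\ge(3/4)^p$, so

$$\|\wedge^kF(w)\|_2\le\mu^k\,235^p\le\mu^ke^{6p}.$$

Lemma 6 applies with $d=6p$. Finally, $\sigma_k(\xi)\le\sigma_k(ER^{-1})+\tau$ by (4) and (6). □

To replace $p$ by the size of the step, we use a Carleman-type determinant estimate.

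**Lemma 7.** *For $1<q\le2$ and $1\le k\le p$,*

$$\sigma_k(ER^{-1})\le C\mu\big(1+\|E/\mu\|_{S_q}^q/k\big)^\gamma .$$

**Proof.** Let $|w|=1/(4\mu)$, $T=wE$ and $G=(I-T)^{-1}T$. Then $\|\wedge^kF(w)\|_2\le(4\mu)^k\|\wedge^kG\|_2$.

Choose $p\times k$ isometries $V_1,V_2$ with $\|\wedge^kG\|_2=|\det(V_1^*GV_2)|$, and put $J=V_2V_1^*$. This determinant is the coefficient of $\lambda^k$ in

$$\det(I+\lambda GJ)=e^{\lambda\operatorname{tr}(TJ)}\,\frac{\det_2(I-T+\lambda TJ)}{\det_2(I-T)},$$

where $\det_2(I+M)=\det(I+M)e^{-\operatorname{tr}M}$.

For $\zeta\in\mathbb C$ we have

$$\log|(1+\zeta)e^{-\zeta}|\le\min\{2|\zeta|,|\zeta|^2/2\}\le2|\zeta|^q,$$

and the left side is at least $-|\zeta|^q$ when $|\zeta|\le1/2$. The eigenvalues of $T$ have modulus at most $1/4$. For $|\lambda|=1$ we also have

$$\|T-\lambda TJ\|_{S_q}\le2\|T\|_{S_q},\qquad|\operatorname{tr}(TJ)|\le\sum_{i\le k}\sigma_i(T)\le k+\|T\|_{S_q}^q .$$

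Weyl's inequality and Cauchy's coefficient estimate now give $\|\wedge^kG\|_2\le\exp(k+10\|T\|_{S_q}^q)$. So the hypothesis of Lemma 6 holds on the circle $|w|=1/(4\mu)$ with $d=3k+3\|E/\mu\|_{S_q}^q$. It holds inside by the maximum principle. □

**Theorem 2.** *For all $n\ge p$, the transport of every $\tau$-step satisfies*

$$\|\xi\|_F\le C_\tau\|\eta\|_F\times\begin{cases}1,&\tau<1,\\ \sqrt{\log(2+\|\eta\|_F)},&\tau=1,\\ (1+\|\eta\|_F)^{2\gamma-1},&\tau>1.\end{cases}$$

**Proof.** Lemma 4 covers the case $\tau<1$ and the case $\|\eta\|_F\le1/2$. Assume therefore that $\tau\ge1$ and $\nu=4\|\eta\|_F^2\ge1$. Fix $q_0\in(1,1/\gamma)$, depending only on $\tau$, and let $q\in\{q_0,2\}$.

Using the singular value decomposition, write $\Omega=\Omega_1+\Omega_2$ with $\|\Omega_1\|_2\le\tau$, $\|\Omega_2\|_2\le1/(2m_q)$ and $\operatorname{rank}\Omega_1\le m_q^2\nu$. Equation (5) reads $\operatorname{sym}E=H+\operatorname{sym}(\Omega E)$. Lemma 1 therefore gives

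$$\|E\|_{S_q}\le2m_q\big(\|H\|_{S_q}+\|\Omega_1E\|_{S_q}\big).$$

Since $\|H\|_{S_q}^q\le\tau^{2q-2}\|\eta\|_F^2$, it follows that

$$\|E\|_{S_q}^q\le C_\tau\Big(\nu+\sum_{k\le m_q^2\nu}\sigma_k(E)^q\Big),\tag{8}$$

where $\sigma_k(E)=0$ for $k>p$.

Let $\Sigma=\|E\|_{S_{q_0}}^{q_0}$. Lemma 7 and $\|R\|_2\le1+\tau$ give $\sigma_k(E)\le C_\tau(1+\Sigma/k)^\gamma$. Insert this in (8) with $q=q_0$. As $\gamma q_0<1$, we obtain

$$\Sigma/\nu\le C_\tau\big(1+(\Sigma/\nu)^{\gamma q_0}\big),$$

and hence $\Sigma\le C_\tau\nu$. Thus $\sigma_k(E)\le C_\tau(1+\nu/k)^\gamma$.

Now (8) with $q=2$ bounds $\|E\|_F^2$ by $C_\tau\nu\log(1+\nu)$ if $\gamma=1/2$, and by $C_\tau\nu^{2\gamma}$ if $\gamma>1/2$. The theorem follows from $\|\xi\|_F\le\|E\|_F+\|\eta\|_F$. □

## 5. Worst-Case Steps

### 5.1. Enlarging a Step

By uniqueness, the transport of a direct sum of steps is the direct sum of their transports. Likewise, appending zero rows to $X$ and $\eta$ appends zero rows to $\xi$.

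**Lemma 8.** *Given a $\tau$-step on $St(n_0,p_0)$ and $n\ge p\ge n_0$, there is a $\tau$-step on $St(n,p)$ whose transport has each singular value at least as large.*

**Proof.** After an orthogonal change of coordinates, $X=\binom I0$ and $\eta=\binom\Omega B$. By Lemma 2 there is a matrix

$$\Theta=\begin{pmatrix}\Omega&-B^T\\B&*\end{pmatrix},\qquad\|\Theta\|_2\le\tau .$$

Replacing $\Theta$ by its skew-symmetric part keeps the three given blocks and does not increase the norm. So we may assume that $(I,\Theta)$ is a $\tau$-step on $St(n_0,n_0)$.

The relations $X+\eta=YR$ and $Y+\xi=XS$, and tangency, persist when only the first $p_0$ columns are kept. Hence the old transport consists of the first $p_0$ columns of the new one. Finally, take a direct sum with a zero step and append zero rows. □

**Example 1.** On $St(3,2)$ take $X=\binom I0$, and let $\eta$ have last row $\frac\tau{\sqrt2}(1,1)$ and other rows zero. Then $A=I$ and $E=\frac{\tau^2}2\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. By (6), $\|\xi Rv\|^2=\|Ev\|^2+\|\eta v\|^2$, while $\|Rv\|^2=\|v\|^2+\|\eta v\|^2$. The choices $v=(1,1)^T$ and $v=(1,-1)^T$ give $\|\xi\|_2\ge\max\{\tau,\tau^2/2\}\ge\mu/3$.

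### 5.2. Toeplitz Steps

For a function $f$ of $u=e^{it}$, let $T(f)=(\hat f(l-j))_{j,l=1}^m$, and let $\int$ denote the mean over the unit circle. Identify $v\in\mathbb R^m$ with the polynomial $\sum v_ju^{j-1}$. Then $y^TT(f)v=\int f\,y\,\bar v$. If $\psi$ is real and even, with conjugate function $\tilde\psi$, then $W(T(\psi))=T(i\tilde\psi)$.

**Lemma 9.** *Let $g$ be holomorphic on the closed unit disc, with real Taylor coefficients and $h=\operatorname{Re}g>0$. Let $\psi$ be an even function on the circle with*

$$|g|^2/h\le\psi\le(1+\tau^2)h,\tag{9}$$

*and put $\Psi=T(\psi)$. Then there is a $\tau$-step on $St(2m,m)$ for which $Y^T\xi$ is orthogonally similar to $\Psi^{-1/2}W(\Psi)\Psi^{-1/2}$.*

**Proof.** The matrix $G=T(g)$ is upper triangular and invertible. Its symmetric part is $T(h)=V^TV$, with $V$ upper triangular. Define $A$, $\Omega$ and $H$ by

$$A^T=V^{-T}GV^{-1},\qquad\Omega=A-I,\qquad I+H=V^{-T}\Psi V^{-1}.$$

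Then $\Omega$ is skew-symmetric, and $H\preceq\tau^2I$ by the upper bound in (9). The lower bound in (9) and the Cauchy–Schwarz inequality give

$$|y^TGv|^2\le(y^TT(h)y)(v^T\Psi v).$$

This says that $AA^T\preceq I+H$, that is, $\Omega^T\Omega\preceq H$. Therefore

$$X=\binom I0,\qquad\eta=\binom{\Omega}{(H-\Omega^T\Omega)^{1/2}}$$

is a $\tau$-step with $\eta^T\eta=H$.

The upper triangular matrix $Z=VG^{-1}(\Psi+W(\Psi))V^{-1}$ satisfies $\operatorname{sym}(A^TZ)=I+H$. So $Z=I+E$ by Lemma 3, and

$$Y^T\xi=R^{-T}A^TZR^{-1}-I=(RV)^{-T}W(\Psi)(RV)^{-1}.$$

Since $(RV)^T(RV)=\Psi$, the claim follows. □

We will choose $h$ small near $t=\pm\pi/2$, and use the room in (9) near $t=0$ to make $\tilde\psi$ large at those points. Set

$$\kappa=e^{1/\gamma}\quad(\tau\le1),\qquad\kappa=\tau^{-2}\quad(\tau>1),\qquad L=24(1+\kappa).$$

**Lemma 10.** *For $m\ge L$ there is a $\tau$-step on $St(2m,m)$ such that*

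$$\sigma_1(\xi)\ge c\mu m^\gamma\qquad\text{and}\qquad\sigma_k(\xi)\ge c_\tau(m/k)^\gamma\quad(1\le k\le m/L).$$

**Proof.** Put $x=\cot t$, $b=\arctan\kappa$, $N=\lfloor m/2\rfloor$ and $\delta_k=\tan(k\pi/2N)$. For $1\le k\le m/L$ we have

$$\delta_k\le6k/m\le\tfrac14\cos b .\tag{10}$$

Let $\epsilon=\delta_1$. Then $\kappa\epsilon\le\frac14\sin b<\min\{1,\kappa\}$.

*The symbols.* With $s=(1+u^2)/(1-u^2)$, which equals $ix$ on the circle, define

$$g=\Big(\frac{s+\epsilon}{1+\kappa s}\Big)^\gamma .$$

The fraction maps the closed unit disc into a compact disc in the open right half-plane, so $g$ is admissible in Lemma 9. On the circle,

$$|g|=\Big(\frac{\epsilon^2+x^2}{1+\kappa^2x^2}\Big)^{\gamma/2},\qquad\arg g=\gamma\beta,\qquad\beta=\arctan\frac x\epsilon-\arctan\kappa x,$$

and $|\beta|\le\arctan(|x|/\epsilon)$. The even, $\pi$-periodic function

$$\psi_0=|g|^2/h=h(1+\tan^2\gamma\beta)=|g|/\cos\gamma\beta$$

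therefore satisfies (9) and

$$\psi_0\le\epsilon^\gamma(1+x^2/\epsilon^2).\tag{11}$$

If $|t|\le b$, then $\kappa|x|\ge1$. In that case $|\beta|\le\pi/4$, so $|\tan\gamma\beta|\le\tau/2$ and $h\ge\kappa^{-\gamma}/2$. Consequently (9) also holds for

$$\psi=\psi_0+a\chi,\qquad a=\tfrac38\tau^2\kappa^{-\gamma},$$

where $\chi$ is the indicator function of $[-b,b]$. We take the step that Lemma 9 associates with $g$ and $\psi$.

*The test polynomials.* Consider $v(u)=(1-u^2)Q(u^2)$, with $Q$ real of degree at most $N-2$, and put $y(u)=uv(u)$. Both have degree less than $m$.

The quadratic form $4\int\cos^2t\,|Q(u^2)|^2$ has the tridiagonal matrix with diagonals $(1,2,1)$ and order $N-1$. Its eigenvalues are $4\sin^2(j\pi/2N)$ for $1\le j<N$. Let $Q\ne0$ lie in the span of the first $k$ eigenvectors, normalized so that $\int|v|^2=1$, and write $\mathbb E f=\int f|v|^2$. Since $|v|^2=4\sin^2t\,|Q(u^2)|^2$, we obtain

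$$\mathbb E\,x^2\le\delta_k^2 .\tag{12}$$

*The skew-symmetric form.* The functions $\tilde\psi_0$ and $|v|^2$ are $\pi$-periodic, so $\mathbb E[\tilde\psi_0\sin t]=0$. Hence

$$y^TW(\Psi)v=-\mathbb E[\tilde\psi\sin t]=-a\,\mathbb E[\tilde\chi\sin t].$$

Here

$$\tilde\chi(t)=\frac1\pi\log\left|\frac{\sin\frac{t+b}2}{\sin\frac{t-b}2}\right|=\frac1\pi\operatorname{arsinh}\frac{\sin t\,\sin b}{|\cos t-\cos b|},$$

so $\tilde\chi\sin t\ge0$.

By (12), the set $|x|\le2\delta_k$ has probability at least $3/4$. On this set, (10) gives $|\cos t|\le\frac12\cos b$. Thus $|\sin t|\ge\sqrt3/2$, and the argument of arsinh has modulus at least $\kappa/\sqrt3$. By concavity, $\tilde\chi\sin t\ge\frac1{2\pi}\operatorname{arsinh}\kappa$ there. Therefore

$$|y^TW(\Psi)v|\ge\tfrac19\,a\operatorname{arsinh}\kappa\ge c\mu .\tag{13}$$

For $\tau\le1$, the last inequality uses $\kappa^{-\gamma}=1/e$ and $\operatorname{arsinh}\kappa\ge1/\gamma\ge1/\tau$. For $\tau>1$, it uses $\operatorname{arsinh}\kappa\ge\kappa/2$ and $\kappa^{1-\gamma}\ge\tau^{-2/\tau}\ge e^{-2/e}$, which holds because $1-\gamma\le1/\tau$.

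*The symmetric form.* We have $v^T\Psi v=y^T\Psi y=\mathbb E\psi$. If $k=1$, then (11), (12) and $\chi\le\kappa^2x^2$ give

$$\mathbb E\psi\le2\epsilon^\gamma+\tfrac38\tau^2(\kappa\epsilon)^{2-\gamma}\epsilon^\gamma\le3\epsilon^\gamma\le Cm^{-\gamma},$$

because $\tau^2\min\{1,\kappa\}\le1$. For general $k$, we use $\psi\le(1+\tau^2)(\epsilon^2+x^2)^{\gamma/2}$ and Jensen's inequality to get $\mathbb E\psi\le C_\tau(k/m)^\gamma$.

Together with (13), these estimates bound $\Psi^{-1/2}W(\Psi)\Psi^{-1/2}$ from below on the $k$-dimensional space spanned by the vectors $\Psi^{1/2}v$. The lower bound is $c\mu m^\gamma$ for $k=1$ and $c_\tau(m/k)^\gamma$ in general. Since $\sigma_k(\xi)\ge\sigma_k(Y^T\xi)$, the lemma follows. □

### 5.3. The Sharp Growth Rates

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $\tau>0$, $k\ge1$ and $n\ge p\ge3k$,*

$$c\,\tau(1+\tau)\Big(\frac pk\Big)^{\frac2\pi\arctan\tau}\le\sup_{\|\eta\|_2\le\tau}\sigma_k(\xi)\le C\,\tau(1+\tau)\Big(\frac pk\Big)^{\frac2\pi\arctan\tau},$$

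*where the supremum is over steps on $St(n,p)$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, let $p_1=\lfloor p/k\rfloor\ge3$ and $m=\lfloor p_1/2\rfloor\ge p/(6k)$. If $m\ge L$, use Lemma 10. Otherwise $m^\gamma\le L^\gamma\le48e$, and we use Example 1.

In either case, Lemma 8 gives a $\tau$-step on $St(p_1,p_1)$ with $\sigma_1(\xi)\ge c\mu(p/k)^\gamma$. Take the direct sum of $k$ copies and apply Lemma 8 again. □

Let $K_{n,p}(\tau)$ be the supremum of $\|\xi\|_F/\|\eta\|_F$ over nonzero $\tau$-steps on $St(n,p)$.

**Theorem 4.** *Let $\tau>0$ and $n\ge p\ge3$. Up to positive factors depending only on $\tau$,*

$$K_{n,p}(\tau)\asymp\begin{cases}1,&\tau<1,\\ \sqrt{\log p},&\tau=1,\\ p^{(2/\pi)\arctan\tau-1/2},&\tau>1.\end{cases}$$

*In particular, neither the power of the logarithm nor the exponent $2\gamma-1$ in Theorem 2 can be lowered.*

**Proof.** Every $\tau$-step has $\|\eta\|_F\le\tau\sqrt p$, so the upper bounds follow from Theorem 2.

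By (6) and Lemma 4, $\xi=-\eta+O(\|\eta\|_F^2)$ as $\eta\to0$. Hence $K_{n,p}(\tau)\ge1$. This proves the lower bound when $\tau<1$ or $m=\lfloor p/2\rfloor<L$. In the remaining cases, Lemmas 8 and 10 give a $\tau$-step on $St(n,p)$ with

$$\|\xi\|_F^2\ge c_\tau\sum_{k\le m/L}(m/k)^{2\gamma}.$$

The right side is at least $c_\tau p\log p$ if $\tau=1$, and at least $c_\tau p^{2\gamma}$ if $\tau>1$. Divide by $\tau^2p$.

A lower power in Theorem 2 would contradict these lower bounds as $p\to\infty$. □

**Remark 1.** *In [1] the step is $\eta=\alpha\zeta$, with search direction $\zeta$ and step length $\alpha$, and the transport is rescaled when $\|\xi\|_F>\|\zeta\|_F$. Among $\tau$-steps, the largest cap on $\alpha$ that always prevents rescaling is $1/K_{n,p}(\tau)$. A positive cap independent of the dimensions therefore exists if and only if $\tau<1$. By Lemma 4, the scaled and unscaled algorithms of [1] produce the same iterates as long as*

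$$\|\alpha\zeta\|_2\le\tau<1\qquad\text{and}\qquad\alpha\le\frac{1-\tau}{1+(\sqrt2-1)\tau}.$$

## 6. Conclusions

We have determined the worst-case size of the vector that undoes a QR step. For $p\ge3$, its spectral norm grows like a power of $p$ for every fixed step bound $\tau$, with exponent $(2/\pi)\arctan\tau$. In the Frobenius norm, which defines the metric used in [1], the worst-case expansion factor depends unboundedly on the dimension exactly when $\tau\ge1$. These results concern single steps. They do not say how often an optimization method encounters steps close to the extremal ones, and they do not identify the best constants.
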